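# Group-Truthful and Maximally Stable One-sided Matching on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a housing market grows by invitation, agents can manipulate it by hiding neighbors as well as by misreporting preferences. Yang et al. proved that their mechanism Leave and Share is individually rational (IR), incentive compatible (IC), and stable against coalitions in which everyone knows everyone (Stable-CC). This has since been regarded as the best stability attainable on general networks.

We strengthen both the incentive and the stability guarantee. Our mechanism is IR and *group* incentive compatible, and it is stable against every *forward* trade, in which each agent takes her own item, a neighbor's, or an initial participant's.

We also prove matching converses, with all axioms imposed on every report profile, including profiles with unreciprocated invitations. For at least four agents, ours is the only deterministic mechanism with these properties. Moreover, no deterministic IR, group incentive compatible and Stable-CC mechanism is stable against any further trade, or Pareto dominates ours at any profile.

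Under ordinary IC, consider the stability notions in which the right to block survives renaming agents and enlarging the network. Among those attainable with IR and Stable-CC for every set of agents and initial participants, exactly two are maximal, even if randomization is allowed.

## 1 Introduction

An exchange market offers better matches when its participants bring in their friends. But a friend may want the same item as her inviter, who would then rather leave her out. For this reason Top Trading Cycles (TTC), the standard solution for housing markets [Shapley and Scarf, 1974], is not truthful when participation depends on invitations.

Yang et al. [2022] showed that some stability can be kept. Their mechanism Leave and Share (LS) is IR, IC and Stable-CC on all networks. They also showed that IC is lost once coalitions that lack a single edge may block. On this basis both they and Song et al. [2025] describe Stable-CC as the best possible notion.

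That argument tests one way of strengthening Stable-CC, in which a coalition of the right shape may make any trade it likes. The right to block can also depend on the trade itself. No one can exclude an initial participant, for instance, so asking for her item differs from asking for the item of a stranger's invitee. Collusion is a second concern. Agents who invite each other can coordinate their reports, and LS is vulnerable to this.

We determine how far the theorem of Yang et al. can be strengthened in both respects. On an undirected network, call a trade *forward* if every item passing between non-neighbors comes from an initial participant. Call it *backward* if every such item goes to one. We write Stable-F and Stable-B for the two resulting notions. Both imply Stable-CC. With the axioms imposed on all report profiles, our results are as follows.

- **Mechanisms.** Forward Trading Cycles (FTC) is IR, group incentive compatible (GIC) and Stable-F on all networks. Backward Trading Cycles (BTC) is IR, IC and Stable-B. In general, LS satisfies none of GIC, Stable-F and Stable-B.
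- **The limit under GIC.** For at least four agents, every deterministic IR, GIC and Stable-CC mechanism makes only forward trades. Within this class, FTC is the unique most stable mechanism, and its outcome is never Pareto dominated by that of another member.
- **The limit under IC.** Call a notion *regular* if the right to block survives renaming agents and enlarging the network. A regular notion is attainable with IR, IC and Stable-CC, for every set of agents and initial participants, if and only if its trades are all forward or all backward. Randomization does not change this.

The mechanisms are simple. Most of the work lies in showing that nothing more is possible.

### 1.1 Related Work

Invitation incentives were introduced for auctions by Li et al. [2017] and studied in housing markets by Zheng et al. [2020] and Kawasaki et al. [2021]. The latter two papers run TTC with restricted choices, letting agents point to neighbors or descendants. On trees, Kawasaki et al. obtain stability against parent–child pairs. You et al. [2022] allow pointing to ancestors. Zhang and Tang [2023] let the initial participants point to each other, and study coalitions lying on a path of a tree.

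The closest works are Yang et al. [2022] and Song et al. [2025]. In LS an agent may point to the agent who began the current round, and this suggested our forward rule. Song et al. observe that LS and neighbor-only TTC find all cycles among neighbors. They also propose Connected Trading Cycles, whose stated stability guarantee is again Stable-CC. We do not use their optimality notion.

We draw on classical arguments as well. Lemmas 3 and 4 adapt the core argument of Roth and Postlewaite [1977]. Theorem 3 extends the individual and group truthfulness of TTC [Roth, 1982; Bird, 1984]. Our converses use preference truncations, as in the characterization of TTC by Ma [1994].

## 2 The Model

There is a set $N$ of $n$ agents and a nonempty set $N_0\subseteq N$ of initial participants. Agent $j$ owns one item, which we also call $j$. An allocation is a permutation $\mu$ of $N$, under which agent $i$ receives item $\mu(i)$.

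The type of agent $i$ is $\theta_i=(\succ_i,r_i)$, where $\succ_i$ is a strict preference over items and $r_i\subseteq N\setminus\{i\}$ is her neighbor set. She may report any preference and any subset of $r_i$. At a profile $\theta$, an agent is *qualified* if she is reachable from $N_0$ along arcs $i\to j$ with $j\in r_i$. Let $Q(\theta)$ be the set of qualified agents. A mechanism $\pi$ maps profiles to allocations. It ignores the reports of unqualified agents, who keep their items.

As in the formal definitions of Yang et al., the profile space is the product of the type spaces, and each axiom applies to all of it. This includes profiles where $i$ lists $j$ but $j$ does not list $i$. Our mechanisms satisfy the axioms at such profiles, and our impossibility proofs use them.

**Definition 1 (IR, IC and GIC).** A mechanism $\pi$ is *IR* if $\pi_i(\theta)\succeq_i i$ for all $i$ and $\theta$. It is *GIC* if there is no profile $\theta$, group $K$ and joint report $\theta'_K$ with
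$$\pi_i(\theta'_K,\theta_{-K})\succeq_i\pi_i(\theta)\quad\text{for all } i\in K,$$
strictly for some $i\in K$. It is *IC* if this holds for groups of size one.

**Definition 2 (Blocking Trade).** A *trade* $(S,z)$ consists of a set $S$ of qualified agents and a permutation $z$ of $S$. Its *steps* are the pairs $(i,z(i))$. It *blocks* $\mu$ if $z(i)\succeq_i\mu(i)$ for all $i\in S$, strictly for some $i\in S$.

**Definition 3 (Stable-CC, Stable-F and Stable-B).** A step $(i,j)$ is

- *forward* if $j\in r_i\cup N_0\cup\{i\}$;
- *backward* if $i\in r_j\cup N_0\cup\{j\}$.

A trade is forward (backward) if all its steps are. A mechanism is *Stable-F* (*Stable-B*) if no forward (backward) trade ever blocks its outcome. It is *Stable-CC* if no trade whose members all list one another ever blocks its outcome.

A trade whose members all list one another is both forward and backward. Hence each new notion implies Stable-CC.

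Mechanisms are deterministic unless stated otherwise. For a randomized mechanism, IR, stability and the rule that unqualified agents keep their items apply to every allocation in the support. IC then means that, for each item, truthful reporting maximizes the probability of receiving something at least as good. "Surely" and "never" mean with probability one and zero. We use two consequences of IC.

- **(S)** If some report surely gives an agent her first choice, so does the truthful report.
- **(N)** If a truthful agent never receives one of her $k$ best items, she never does so under a misreport.

We write $i:\langle a,b,\dots\rangle$ for a preference that begins with the listed items, followed immediately by $i$'s own item. Repeated entries are dropped, and the list ends at $i$ if $i$ occurs in it. By IR, an agent who gives up her item receives a listed one.

## 3 Impossibility Results

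Table 1 summarizes the boundary. This section proves its negative entries.

| | Stable-F | Stable-B | Regular notions contained in neither |
|---|:-:|:-:|:-:|
| IC | ✓ | ✓ | ✗ |
| GIC | ✓ | ✗ | ✗ |

*Table 1: Compatibility in the presence of IR and Stable-CC. A tick holds for all $(N,N_0)$. A cross means failure for some $(N,N_0)$.*

### 3.1 Group Manipulation

**Theorem 1.** *Let $n\ge4$, and let $\pi$ be deterministic, IR, GIC and Stable-CC. Then $\pi_i(\theta)\in r_i\cup N_0\cup\{i\}$ for all $i$ and $\theta$.*

*Proof.* Suppose that $\mu=\pi(\theta)$ has $\mu(x)=y\notin r_x\cup N_0\cup\{x\}$. Let $C$ be the cycle of $\mu$ containing $x$ and $y$. The profiles built below have neighbor sets
$$r_x^*=N\setminus\{x,y\},\qquad r_i^*=N\setminus\{i\}\quad(i\ne x).$$
From any of them, the agents can jointly report $\theta$.

**Case 1: some agent $s$ is outside $C$.** Give $s$ the list $\langle\mu(y),\mu(s)\rangle$, and give every other $i$ the list $\langle\mu(i)\rangle$. By IR the items of $C$ stay in $C$, so $s$ does not receive $\mu(y)$. Everyone therefore weakly prefers $\mu$ to the outcome. Since the agents could jointly report $\theta$, GIC forces the outcome to be $\mu$.

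Extend $x$'s list to $\langle y,\mu(s)\rangle$. By (S), she still receives $y$. By IR, agent $y$ receives $\mu(y)$, so $s$ still does not.

Now let all members of $K=N\setminus\{x,y\}$ hide $y$. Then $y$ is unqualified, while the other agents are qualified and all list one another. Define a permutation $z$ of $N\setminus\{y\}$ by
$$z(s)=\mu(y),\qquad z(x)=\mu(s),\qquad z(i)=\mu(i)\ \text{ otherwise}.$$
It gives each of these agents her favorite item in $N\setminus\{y\}$, so Stable-CC forces this outcome. Every member of $K$ now has her first choice, and $s$ has strictly gained. This contradicts GIC.

**Case 2: $C=N$.** Put $a=\mu(y)$, $b=\mu(a)$ and $c=\mu(b)$. Since $n\geq4$, the agents $x,y,a,b$ are distinct. If every $i$ has the list $\langle\mu(i)\rangle$, GIC again forces $\mu$. Let $\hat\theta$ be this profile with two lists changed:
$$y:\langle b,a\rangle,\qquad b:\langle c,y\rangle.$$

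Suppose that $b$ deviates from $\hat\theta$ to $\langle c\rangle$. Then $y$ could obtain $a$ by reporting $\langle a\rangle$, so by IC she receives $a$ or $b$. In both cases IR implies that $b$ gives up her item and receives $c$. By (S), agent $b$ receives $c$ at $\hat\theta$.

Suppose instead that $y$ deviates from $\hat\theta$ to $\langle b\rangle$. If $b$ receives $c$, then following $C$ and using IR shows that $x$ receives $y$, and so $y$ receives $b$. If $b$ does not receive $c$, then Stable-CC forces $b$ and $y$ to swap. Either way $y$ receives $b$, and by (S) she does so at $\hat\theta$.

By IR, the outcome at $\hat\theta$ therefore contains the cycle obtained from $C$ by skipping $a$. In it $x$ receives $y$, and $a$ lies outside it. Case 1, applied to $\hat\theta$, excludes this. ∎

### 3.2 Individual Manipulation

Under IC alone, non-forward trades can occur, as they do in LS. We ask which families of trades can always be prevented from blocking.

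A *market* is a triple $(N,N_0,G)$, where $G$ is an undirected graph on $N$ in which every agent is reachable from $N_0$.

**Definition 4 (Regular Notion).** A *stability notion* $\mathcal B$ specifies a set of allowed trades in each market. An *embedding* of one market into another is an injection that maps edges to edges, initial agents to initial agents, and non-initial agents to non-initial agents. The notion is *regular* if embeddings map allowed trades to allowed trades.

**Definition 5 (Attainability).** A notion $\mathcal B$ is *attainable* if, for every $(N,N_0)$, there is a possibly randomized IR, IC and Stable-CC mechanism with the following property. Whenever the neighbor sets are those of a market, no trade allowed by $\mathcal B$ in that market blocks the outcome.

The notions based on connected, complete and weakly complete coalitions in Yang et al. are regular. So are notions based on $k$-connectivity or on an upper bound on distance, and so are the forward and backward notions.

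**Theorem 2.** *A regular notion is not attainable if it allows a non-forward trade in some market and a non-backward trade in some market.*

The proof takes place in the complete network with one edge $\{x,y\}$ removed, which we denote by $K^-$. Throughout, $y\notin N_0$. Lemma 1 shows that $x$ and $y$ cannot be guaranteed a swap, extending the three-agent path example of Zheng et al. and Yang et al. Lemma 2 shows that two trades crossing the missing edge in opposite directions would force such a swap.

**Lemma 1.** *Consider a possibly randomized IR, IC and Stable-CC mechanism. Take a profile on $K^-$ with $x:\langle y\rangle$ and $y:\langle x\rangle$, in which every other agent ranks $x$ or $y$ first. Then $x$ and $y$ do not surely swap.*

*Proof.* Suppose they do. Call an agent $w\notin\{x,y\}$ *silent* if her list is $\langle x\rangle$ and her neighbor set is $N\setminus\{w,y\}$. We make these agents silent one at a time and show that the swap remains sure. At the end $y$ is unqualified, which is a contradiction.

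At every stage the agents of $N\setminus\{y\}$ all list one another and are qualified. Let $w$ be the next agent, with current type $\theta_w$. Write $[L_x\mid L_y\mid\tau]$ for the profile in which $x$ and $y$ have lists $L_x$ and $L_y$, agent $w$ has type $\tau$, and all else is unchanged. By (S) and IR,
$$x\text{ and }y\text{ surely swap at }[\langle y,w\rangle\mid\langle x\rangle\mid\theta_w].\tag{1}$$
We claim that
$$w\text{ never receives }x\text{ at }[\langle y,w\rangle\mid\langle x\rangle\mid\text{silent}].\tag{2}$$

If $\theta_w$ ranks $x$ first, this follows from (1) and (N). Otherwise $\theta_w$ ranks $y$ first. Let $\tau$ be the type with list $\langle y,x\rangle$ and neighbor set $N\setminus\{w\}$.

1. At $[\langle y\rangle\mid\langle x,w\rangle\mid\theta_w]$ the swap is sure, by (S) for $y$ and IR for $x$.
2. At $[\langle y,w\rangle\mid\langle x,w\rangle\mid\theta_w]$ agent $x$ surely receives $y$, by (S). So $w$ never does.
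3. At $[\langle y,w\rangle\mid\langle x,w\rangle\mid\tau]$ agent $w$ never receives $y$, by (N). Hence $y$ surely receives $x$, since otherwise the neighbors $w$ and $y$ would block by swapping.
4. At $[\langle y,w\rangle\mid\langle x\rangle\mid\tau]$ agent $y$ surely receives $x$, by (S). So $w$ never receives $x$. By (1) and (N), she never receives $y$ either.

Applying (N) to the last profile, with true type $\tau$ and the silent report, gives (2).

At the profile in (2), agent $x$ surely receives $y$, since otherwise the neighbors $x$ and $w$ would block by swapping. By (S) and IR, the swap is sure at $[\langle y\rangle\mid\langle x\rangle\mid\text{silent}]$. This completes the inductive step. ∎

**Lemma 2.** *Let $(S_1,z_1)$ and $(S_2,z_2)$ be trades in $K^-$ with*
$$S_1\cap S_2=\{x,y\},\qquad z_1(x)=y,\qquad z_2(y)=x,$$
*and suppose there is an agent $t\notin S_1\cup S_2$. For every possibly randomized IR, IC and Stable-CC mechanism, one of the two trades blocks an outcome at some profile on $K^-$.*

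*Proof.* Suppose that neither ever blocks. Put $p=z_1(y)$ and $q=z_2(x)$. We begin with two observations about profiles on $K^-$.

- **(A)** If $x$ ranks $y$ first, and the list of every $w\in S_1\setminus\{x\}$ begins with $x,z_1(w)$, then $x$ surely receives $y$.
- **(B)** If $y$ ranks $x$ first, and the list of every $w\in S_2\setminus\{y\}$ begins with $y,z_2(w)$, then $y$ surely receives $x$.

For (A), let $x$ report $\langle y\rangle$. In an outcome where she does not receive $y$, she keeps her item. Then no $w\in S_1\setminus\{x\}$ receives anything better than $z_1(w)$, so $(S_1,z_1)$ blocks. Thus this report surely gives her $y$, and (S) applies. The proof of (B) is symmetric.

If $p=x$, take $x:\langle y\rangle$, give each $w\in S_1\setminus\{x\}$ the list $\langle x,z_1(w)\rangle$, and give all other agents $\langle x\rangle$. Then (A) and IR contradict Lemma 1. The case $q=y$ is excluded in the same way by (B). So we may assume $p,q\notin\{x,y\}$. Consider the following profile $\theta$.

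| Agent | List |
|---|---|
| $x$ | $\langle y,q\rangle$ |
| $y$ | $\langle x,p\rangle$ |
| $p$ | $\langle x,z_1(p),t\rangle$ |
| $q$ | $\langle y,z_2(q),t\rangle$ |
| $t$ | $\langle y,q,p\rangle$ |
| any other $w\in S_1$ | $\langle x,z_1(w)\rangle$ |
| any other $w\in S_2$ | $\langle y,z_2(w)\rangle$ |
| any remaining agent | $\langle x\rangle$ |

**Step 1: at $\theta$, agent $p$ surely keeps her item.** By (A) and (B), agents $x$ and $y$ surely swap. If $p$ received $z_1(p)$, IR would force each subsequent agent on her $z_1$-cycle to follow $z_1$, until one of them needed item $x$. That item is taken, so $p$ does not receive $z_1(p)$. Likewise $q$ does not receive $z_2(q)$.

Thus $q$ receives nothing better than $t$, and $t$ receives nothing better than $q$. Stable-CC forces them to swap, which leaves $p$ with her own item.

**Step 2: $x$ and $y$ still surely swap when $p$ reports $\langle y,t\rangle$.** Call the new profile $\theta'$. By Step 1 and (N), agent $p$ never receives $t$ at $\theta'$. Observation (B) still applies, so $y$ surely receives $x$. By IR, agent $x$ receives $y$ or $q$. Suppose that in some outcome she receives $q$.

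- If item $y$ goes to an agent outside $S_2$, then no member of $S_2$ does better than under $z_2$, and agent $z_2^{-1}(y)$ does strictly worse. So $(S_2,z_2)$ blocks.
- If item $y$ goes to a member of $S_2$, then $t$ receives neither $y$ nor $q$, and $p$ receives neither $y$ nor $t$. So the neighbors $p$ and $t$ block by swapping.

Both cases are impossible, so $x$ surely receives $y$.

**Step 3: the second choices of $x$ and $y$ can be removed.** Starting from $\theta'$, shorten $x$'s list to $\langle y\rangle$. By (S), she surely receives $y$.

Let $U=\{p,t\}\cup(S_2\setminus\{x\})$. Every agent of $U\setminus\{y\}$ lists only items in $U$, because $y$ is the only agent whom $z_2$ maps to $x$. If $y$ received $p$, the agents of $U$ would hold all the items of $U$, although $x$ holds item $y$. Therefore $y$ surely receives $x$.

Finally, shorten $y$'s list to $\langle x\rangle$. By (S) and IR, the swap remains sure. Every other agent ranks $x$ or $y$ first, contradicting Lemma 1. ∎

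*Proof of Theorem 2.* Take allowed trades with a non-forward step $(a,b)$ and a non-backward step $(c,d)$. Each step joins two distinct non-neighbors, and both $b$ and $c$ are non-initial.

We may assume that $a$ and $d$ are both initial or both non-initial. Indeed, if $a$ is non-initial, then $(a,b)$ is also non-backward, and we use the first trade in both roles. If $d$ is non-initial, we similarly use the second trade in both roles.

Take disjoint copies of the two markets. Identify $a$ with $d$ and call this agent $x$. Identify $b$ with $c$ and call this agent $y$. Add a non-initial agent $t$, and add every edge except $\{x,y\}$. Both markets embed into the resulting market $K^-$, so both trades are allowed there. They satisfy the hypotheses of Lemma 2. ∎

## 4 The Mechanisms

Both mechanisms are instances of a standard procedure.

**Definition 6 (TTC with Choice Sets).** Each $i\in Q=Q(\theta)$ has a choice set $A_i\subseteq Q$ containing $i$. Every remaining qualified agent points to her favorite remaining item in $A_i$. Choose a cycle, give its members the items they point to, and remove them. Repeat until no qualified agent remains.

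Taking $A_i=Q$ gives TTC. Taking $A_i=r_i\cup\{i\}$ gives the mechanism that Yang et al. call Swap With Neighbors. Section 3 suggests two choices between these extremes.

> **Forward Trading Cycles (FTC).** Run TTC with the choice sets
> $$A_i=r_i\cup N_0\cup\{i\}.$$
>
> **Backward Trading Cycles (BTC).** Run TTC with the choice sets
> $$A_i=\{j\in Q:\ i\in r_j\cup N_0\cup\{j\}\}.$$

In FTC an invitation lets the inviter ask for the invitee's item, and anyone may ask for an initial agent's item. In BTC an invitation offers the inviter's item to the invitee, and an initial agent may ask for any qualified agent's item. Both mechanisms run in polynomial time and ignore unqualified agents. Both equal TTC when the network is complete or $N_0=N$.

**Example 1 (LS is neither Stable-F nor Stable-B).** Take the path $1-2-3-4$ with $N_0=\{1,4\}$ and
$$1:\langle2\rangle,\qquad 2:\langle4\rangle,\qquad 4:\langle3\rangle,\qquad 3:\langle1\rangle.$$
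The cycle of first choices is forward, and FTC carries it out. In the first round of LS, an agent can point only to herself, a neighbor, or the initial agent who began the round. If agent 1 begins, agent 2 keeps her item. If agent 4 begins, agent 3 keeps hers. By IR, nobody trades.

Now reverse the cycle of first choices. It becomes backward, and BTC carries it out. Under LS the agent who begins keeps her item, so again nobody trades.

**Example 2 (LS is not GIC).** Take the path $a-w-b$ with $N_0=\{w\}$ and lists $w:\langle a\rangle$, $a:\langle b\rangle$, $b:\langle a\rangle$. Under LS nobody trades. If $w$ ranks her own item first, she leaves at once and LS connects $a$ with $b$, who then swap. Two of the three agents gain and the third is indifferent.

| Mechanism | Stable-CC | Stable-F | Stable-B | IC | GIC |
|---|:-:|:-:|:-:|:-:|:-:|
| LS | ✓ | ✗ | ✗ | ✓ | ✗ |
| FTC | ✓ | ✓ | ✗ | ✓ | ✓ |
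| BTC | ✓ | ✗ | ✓ | ✓ | ✗ |

*Table 2: Guarantees over all networks and all initial sets. All three mechanisms are IR.*

When ordinary IC suffices, the sharing idea of LS can be added to FTC without losing Stable-F. Appendix A gives the construction.

## 5 Properties of the Mechanisms

Say that a trade *respects* the choice sets if $z(i)\in A_i$ for each member $i$.

**Lemma 3.** *Let $\mu$ be an outcome of TTC with choice sets. Among the permutations of $Q$ that respect the choice sets, $\mu$ is the unique one not blocked by a trade that respects them. In particular, $\mu$ does not depend on the order in which cycles are removed.*

*Proof.* Suppose that such a trade $(S,z)$ blocks $\mu$. Let $C$ be the first removed cycle that meets $S$ and is not a cycle of $z$. Each earlier cycle either misses $S$ or is a cycle of $z$. So for $i\in C\cap S$, item $z(i)$ was still present when $C$ was removed, and $\mu(i)\succeq_i z(i)$. Blocking then gives $\mu(i)=z(i)\in C\cap S$. Going around $C$ shows that it is a cycle of $z$, a contradiction.

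Now let $\nu\ne\mu$ respect the choice sets, and let $C$ be the first removed cycle that is not a cycle of $\nu$. For each $i\in C$, item $\nu(i)$ was present when $C$ was removed. Hence $C$ blocks $\nu$. ∎

The next lemma compares truthful and manipulated outcomes of FTC or BTC. Let $\theta'$ arise from the true profile $\theta$ through misreports. Write $\mu$ and $\nu$ for the outcomes at $\theta$ and $\theta'$, and put $Q'=Q(\theta')\subseteq Q(\theta)$.

**Lemma 4.** *If some agent strictly prefers $\nu$ to $\mu$, then $\mu$ has a cycle $C$ that meets $Q'$, is not a cycle of $\nu$, and satisfies $\mu(i)\succeq_i\nu(i)$ for all $i\in C\cap Q'$.*

*Proof.* Both mechanisms are IR, since $i\in A_i$. An agent who gains does not keep her item under $\nu$, so she is in $Q'$. Her $\mu$-cycle thus meets $Q'$ and is not a cycle of $\nu$. Let $C$ be the first such cycle removed at $\theta$, and let $i\in C\cap Q'$.

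Each earlier cycle either misses $Q'$ or is a cycle of $\nu$, so it does not contain $\nu(i)$. Hiding neighbors only shrinks choice sets, so $\nu(i)$ belongs to $i$'s choice set at $\theta$. Therefore $\mu(i)\succeq_i\nu(i)$. ∎

**Theorem 3.** *For every $(N,N_0)$, FTC is IR, GIC and Stable-F.*

*Proof.* IR holds because $i\in A_i$, and Lemma 3 gives Stable-F. Suppose that a group $K$ violates GIC, and take $C$ from Lemma 4. Let $i\in C\cap Q'$.

If $i\in K$, then $\nu(i)\succeq_i\mu(i)\succeq_i\nu(i)$, so $\mu(i)=\nu(i)$. If $i\notin K$, her choice set $r_i\cup N_0\cup\{i\}$ is the same at both profiles. In either case $\mu(i)$ belongs to her choice set at $\theta'$, and hence to $Q'$.

Going around $C$, we find that $C\subseteq Q'$ and that $C$ is a forward trade at $\theta'$. It gives its members in $K$ the same items as $\nu$. Its other members are truthful and weakly prefer it to $\nu$. One of them prefers it strictly, because $C$ is not a cycle of $\nu$. Thus $C$ blocks $\nu$ at $\theta'$, contradicting Lemma 3. ∎

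**Theorem 4.** *For every $(N,N_0)$, BTC is IR, IC and Stable-B.*

*Proof.* IR and Stable-B follow as before. Suppose that a single agent $k$ gains by misreporting, and take $C$ from Lemma 4. Since $k\in Q'$ and $\nu(k)\succ_k\mu(k)$, we have $k\notin C$. So all members of $C$ are truthful.

Let $j\in C\cap Q'$, and let $i$ satisfy $\mu(i)=j$. Then $i\in r_j\cup N_0\cup\{j\}$, and $j$ still reports $r_j$. Hence $i\in Q'$, and the step $(i,j)$ is backward at $\theta'$. Going around $C$ in reverse shows that it is a backward trade at $\theta'$. It blocks $\nu$, contradicting Lemma 3. ∎

Theorems 2, 3 and 4 together give the classification.

**Theorem 5.** *A regular notion is attainable if and only if all its trades, in all markets, are forward, or all are backward. Thus Stable-F and Stable-B are the only maximal attainable regular notions, and deterministic mechanisms attain both.*

This also identifies the sense in which Stable-CC is tight.

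**Corollary 1.** *Let $\mathcal B$ be a regular notion whose allowed trades do not depend on $N_0$. It is attainable if and only if its trades move items only between neighbors. Suppose in addition that it allows every trade on a coalition whenever it allows one. Then it is attainable if and only if all its coalitions are complete.*

*Proof.* Trades that move items only between neighbors are forward. Conversely, suppose that an allowed trade has a step between distinct non-neighbors. Add an agent adjacent to everyone, and then make her the only initial agent. The trade stays allowed, first by regularity and then by independence of $N_0$. It is now neither forward nor backward, so Theorem 5 applies. For the last claim, every incomplete coalition has a trade that swaps two non-neighbors. ∎

## 6 Optimality Analysis

Pareto optimality is incompatible with IR and IC on networks, and Yang et al. ask for an attainable substitute. Under GIC, we can compare FTC with every competing mechanism at every profile.

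**Theorem 6.** *Let $n\ge4$, and let $\pi$ be deterministic, IR, GIC and Stable-CC.*

1. *At no profile does the outcome of $\pi$ Pareto dominate that of FTC.*
2. *For any neighbor sets and any non-forward trade, there are preferences under which that trade blocks the outcome of $\pi$.*
3. *If $\pi$ is Stable-F, then $\pi$ is FTC.*

*Proof.* By Theorem 1, the restriction of $\pi(\theta)$ to $Q(\theta)$ is a forward trade. If it Pareto dominated the outcome of FTC, it would block that outcome, contrary to Theorem 3. This proves the first claim.

For the second, let every member of the trade rank her assigned item first. By Theorem 1, $\pi$ does not carry out the non-forward step, so the trade blocks.

The third claim is the uniqueness in Lemma 3. ∎

Theorem 6 needs no regularity assumption and holds for each fixed $N_0$, including a single initial agent. Its first part does not compare FTC with mechanisms that are only IC. At some profiles LS does better through sharing, at the price of being open to collusion.

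## 7 Conclusion

The guarantee of IR, IC and Stable-CC can be strengthened to IR, GIC and Stable-F on all networks. For at least four agents, these properties single out FTC among deterministic mechanisms, and no further blocking trade can be added. Under IC, the attainable regular notions have exactly two maximal elements.

The latter classification concerns mechanisms that must handle all networks and all initial sets. We have not determined the boundary under IC when the network is known to be a tree or the number of initial agents is fixed.

## Appendix A: FTC with Sharing

The following variant uses the round structure and the sharing idea of LS.

> **FTC with Sharing.** Start with remaining agents $M=N$ and public agents $P=N_0$. While $P\cap M\neq\emptyset$, run a round:
>
> 1. Let $b$ be the lowest-numbered agent in $P\cap M$.
> 2. Each $i\in M$ points to her favorite item in $(r_i\cup P\cup\{i\})\cap M$. Follow the pointers from $b$ until a cycle closes. Carry out this cycle and delete it from $M$. Repeat until $b$ is deleted.
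> 3. Add to $P$ all neighbors reported by the agents deleted in this round.
>
> Agents who are never deleted keep their items.

**Theorem 7.** *For every $(N,N_0)$, FTC with Sharing is IR, IC and Stable-F.*

*Proof.* Only qualified agents are reached. At termination, the deleted agents include $N_0$ and all neighbors reported by deleted agents, so they are exactly $Q(\theta)$. Let $P_i$ be the public set during the round in which $i$ is deleted. The whole run is then a run of TTC with the choice sets $r_i\cup P_i\cup\{i\}$. These contain the choice sets of FTC, so IR holds and Lemma 3 gives Stable-F.

For IC, fix the reports of all agents except $k$. Her report has no effect until the path from $b$ reaches her. If this never happens, she keeps her item whatever she reports. Otherwise she stays on that path until she is deleted, which happens in the same round. So this round, and the sets $M$ and $P$ at its start, do not depend on her report.

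The round is an initial part of a run of FTC with agent set $M$, initial set $P\cap M$ and neighbor sets $r_i\cap M$. By Lemma 3, agent $k$ receives her FTC item in that instance. By Theorem 3, no misreport improves it. ∎
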